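# Adaptively Blocked Particle Filtering with Online Partitions: Space-Time Cuts and the Worst-Case Cost of Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blocked particle filter treats groups of sites as independent, and pays for this with a bias. Bertoli and Bishop (2014) let the partition change over time and suggested adapting it online when the field is time varying. This paper gives such a rule and bounds what any other rule could gain over it in the worst case. The field starts from a known state and evolves on an arbitrary sequence of bounded-degree graphs, fixed in advance but revealed one at a time. Its local densities are bounded above and below, and its interactions need not be weak. Let $\delta_k$ be the smallest density of cut edges in a decomposition of the space-time dependency graph into pieces with at most $k$ sites at each time. Our rule uses blocks of at most $2k$ sites and $e^{O(k)}$ particles. For fixed degree and density bounds and any fixed $c$, its predictive Kullback–Leibler loss per site and step, over $T$ steps, is at most $k^{o(1)}(\delta_k+1/T+k^{-c})$ in every dimension. Conversely, suppose the density bounds are wide enough in terms of $k$. Then there is a model on the same graphs in which every filter with blocks of size $k$ loses as much as our rule does in its worst model, up to a factor $k^{o(1)}$ and similar additive terms. This holds even for filters that know the future graphs, compute exactly, and choose partitions from past data. Under weak interactions, the upper bound also holds for the average error of the single-site marginals.

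## 1 Introduction

A particle filter [5] represents the conditional law of a hidden state by weighted samples. Under mixing conditions its error is bounded uniformly in time [6], but the number of samples it needs typically grows exponentially with the dimension [7]. One remedy is to split the sites into small blocks and replace the predicted law by the product of its block marginals [8, 9, 2]. The sampling cost then depends on the block size, and the accuracy depends on which dependencies the partition discards.

On a fixed lattice, cubes are the obvious blocks. On a contact network whose links appear and disappear, there may be no obvious choice and no partition that stays useful for long. This paper concerns the choice of partitions in that setting.

### 1.1 Background: The Motivating Paper

Rebeschini and van Handel [2, 3] proved dimension-free error bounds for a fixed graph, a fixed partition and weak interactions. Bertoli and Bishop [1] introduced a signal that switches among several partitions. They studied cyclic switching as a way to spread the bias over the sites. They also proposed, without analysis, that the partitions could follow a time-varying field online. This raises two questions. How accurate is the best sequence of partitions? Can that accuracy be approached without knowing how the field will change?

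Later work has used changing partitions. Min, Garnier, Septier and Klein [10] compute them by spectral clustering. Ning [11] uses the Dobrushin method to bound the error of a filter with given time-varying clusters. We know of no result that compares an online choice with the best possible one.

Moving a site to another block discards information, so it is not enough to partition each graph well in isolation. The resulting trade-off is a version of dynamic balanced graph partitioning. With enlarged clusters, Avin et al. [12] obtain competitive ratio $O(k\log k)$ for that problem, and Räcke, Schmid and Zabrodin [13] obtain $O(\log^3k)$ when all requests lie on a ring. Neither bound suffices here. We allow arbitrary graphs, and a factor of $k$ gives a vacuous error bound already on a long path.

### 1.2 Contribution

We keep the filter of [1] and supply its partitions. The following results hold for bounded-degree graph sequences, a known initial state, and local densities bounded above and below.

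1. A randomised online rule with blocks of size $2k$ has predictive loss controlled by the best space-time cut of width $k$. It loses a factor $k^{o(1)}$ and small additive terms, none of which depends on the dimension (Theorem 1).
2. If the model class allows sufficiently strong interactions, the rule is nearly minimax on every graph sequence, against competitors with blocks of size $k$. The worst-case cost of blocking is then bounded on both sides by space-time cuts, of widths $k$ and $2k$ (Theorem 2).
3. Under the weak-interaction condition of [1], the rule also controls the single-site filtering error, averaged over sites and times (Theorem 3).

Several ingredients come from graph algorithms. These are spreading metrics [14], exponential edge lengths [15], the entropy potential of the cut-matching game [16], bottom-up composition of scales [17], and correlated rounding [18]. Relative entropy was used to study blocking by Boyen and Koller [8]. The lower bound uses parity observations, as does an example in [4], arranged as a classical analogue of entanglement swapping. Theorem 3 uses the Dobrushin method of [2, 3].

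### 1.3 Paper Organization

Section 2 defines the model and Section 3 the algorithm. Section 4 states the results and the proof strategy, and Section 5 discusses examples and limitations. The proofs are in Sections 6–8.

## 2 Problem Setup

Let $V$ be a finite set of sites and let $G_1,G_2,\dots$ be a fixed sequence of undirected graphs on $V$. Write $N_n(v)$ for the set consisting of $v$ and its neighbours in $G_n$, and assume $|N_n(v)|\le\Delta$. An online algorithm learns $G_n$ at time $n$.

The local state and observation spaces are Polish, with reference probability measures $\psi^v$ and $\varphi^v$. The state $X_0$ is known. Given $X_{n-1}=x$, the variables $X_n^v$ are independent, with densities $p_n^v(x,\cdot)$ that depend only on $x^{N_n(v)}$. Given the states, the observations $Y_n^v$ are independent, with densities $g_n^v(X_n^v,\cdot)$. We assume

$$
\varepsilon\le p_n^v\le\varepsilon^{-1},\qquad \kappa\le g_n^v\le\kappa^{-1} \tag{1}
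$$

for some $\varepsilon,\kappa\in(0,1)$. Only Theorem 3 requires $\varepsilon$ to be close to one.

The filter $\pi_n=\mathbf P[X_n\in\cdot\mid Y_1,\dots,Y_n]$ satisfies $\pi_n=\mathsf C_n\mathsf P_n\pi_{n-1}$. Here $\mathsf P_n$ applies the transition kernel, and $\mathsf C_n$ multiplies by the likelihood and normalises. Let $\zeta_n$ be the conditional density of $Y_n$ given $Y_1,\dots,Y_{n-1}$. The norm $\|\cdot\|$ is total variation, normalised as half the $L^1$ norm.

The *space-time graph* $H_T$ has vertices $(n,v)$ for $1\le n\le T$ and $v\in V$. Its edges are $\{(n-1,u),(n,v)\}$ for $2\le n\le T$ and $u\in N_n(v)$. We call $(n-1,u)$ a *parent* of $(n,v)$, and call the edge *vertical* if $u=v$.

A *labelling* $\lambda$ gives each vertex a label $\lambda_n(v)$. It defines partitions $\mathcal K_n$ of $V$ by grouping the sites with equal labels at time $n$. Its *width* is the largest block size. An edge is *cut* if its ends have different labels. Set

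$$
\delta(\lambda)=\frac{\#\{\text{cut edges of }H_T\}}{T|V|},\qquad \delta_k=\min\{\delta(\lambda):\lambda\text{ has width at most }k\}.
$$

A cut vertical edge records a site changing blocks. Thus $\delta(\lambda)$ counts both interactions across borders and changes of partition.

## 3 Adaptively Blocked Particle Filtering with Online Partitions

We first recall the filter.

**Algorithm 1 (Adaptively Blocked Particle Filter [1]).** Let $\hat\pi_0=\pi_0$. For $n=1,2,\dots$:

1. Draw $x_n(1),\dots,x_n(N)$ independently from $\mathsf P_n\hat\pi_{n-1}$.
2. For each $K\in\mathcal K_n$, let $\eta_n^K$ be the empirical measure of $x_n^K(1),\dots,x_n^K(N)$.
3. Set $\hat\pi_n=\bigotimes_{K\in\mathcal K_n}\mathsf C_n\eta_n^K$, correcting each block with its own observations.

Before using $Y_n$, this filter issues the forecast density

$$
\hat\zeta_n(y)=\prod_{K\in\mathcal K_n}\frac1N\sum_{i=1}^N\prod_{v\in K}g_n^v(x_n^v(i),y^v).
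$$

The *loss* of a sequence of forecasts is

$$
\mathcal L=\frac1{T|V|}\sum_{n=1}^T\mathbf E\log\frac{\zeta_n(Y_n)}{\hat\zeta_n(Y_n)}.
$$

This is the mean Kullback–Leibler error of the forecasts per site and step. It is also the expected shortfall of the filter's log-likelihood estimate, with the same normalisation.

We now define the partitions. Choose integers $k\ge1$ and $M\ge\max\{2k,32\}$, and put

$$
L=1+\lceil\log_2M\rceil,\qquad h=\Big\lceil\sqrt{\log M/\log\log M}\,\Big\rceil,\qquad \theta=M^{-1/h},
$$

$$
W=96hL(L+1),\qquad A=W/\theta,\qquad R_j=A^{-j},\qquad r_j=16R_{j+1}.
$$

At time $n$ we identify each site $a$ with the vertex $(n,a)$. The rule maintains two kinds of data.

- Each edge $e$ has a *load*, initially zero, and a length $\ell(e)=2^{\mathrm{load}(e)}/M$. To *route* an amount along a path is to add that amount to the load of each of its edges. Let $d$ be the current shortest-path distance in $H_n$, truncated at $1$.
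- At each level $j=1,\dots,h$, each site $a$ holds a probability vector $w_j(a,\cdot)$ on the vertices of $H_n$. We think of $w_j(a,c)$ as the amount of *colour* $c$ at $a$. Initially $w_j(a,(1,a))=1$.

Write $m_j(c)=\sum_aw_j(a,c)$ and define matrices indexed by $V$:

$$
S_j(a,b)=\sum_{c:\,m_j(c)>0}\frac{w_j(a,c)\,w_j(b,c)}{m_j(c)},\qquad \Pi_j=S_jS_{j-1}\cdots S_1,\qquad \Pi_0=I.
$$

These matrices are doubly stochastic. We write $S_j(a)$ and $\Pi_j(a)$ for their rows. The rule enforces three kinds of condition, each with its own repair.

**(S)** *For each site $a$, at most $2k$ sites $b$ satisfy $d(a,b)<1$.* If this fails at $a$, choose $2k$ such sites other than $a$. Route $1/(2k)$ along a shortest path from $a$ to each, choosing all the paths before changing any load. This is a *spreading step*.

**(E$_j$)** *If $w_j(a,c)>0$, then $d(a,c)\le R_j$.* If this fails, choose a pair with $w_j(a,c)>0$ for which $d(a,c)$ is largest. Change all of colour $c$ at site $a$ and level $j$ into colour $(n,a)$. This is an *eviction*.

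**(A$_j$)** *If two sites satisfy $d(a,b)\le r_j$, then $z=\|w_j(a,\cdot)-w_j(b,\cdot)\|\le\theta$.* If this fails, replace both vectors by their average and route $z$ along a shortest path from $a$ to $b$. This is an *averaging step*.

**Algorithm 2 (Online Partitions).** Draw independent standard exponential variables $(\tau_b)_{b\in V}$ once. For $n=1,2,\dots$:

1. Add layer $n$ and its edges to the space-time graph.
2. While some condition fails, repair the first failing one in the order (S), (E$_1$), (A$_1$), …, (E$_h$), (A$_h$). Break ties deterministically.
3. Let $\lambda_n(a)$ be the site $b$ that minimises $\tau_b/\Pi_h(a,b)$, and output the resulting partition $\mathcal K_n$.

The algorithm uses only the graphs. Averaging gives similar label distributions to nearby sites. Routing lengthens heavily used edges, which allows borders to form at bottlenecks.

## 4 The Main Results

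Define

$$
C_M=4608\,L^2A^3W^h=\exp\!\Big(O\big(\sqrt{\log M\,\log\log M}\,\big)\Big).
$$

If $M$ is at most a fixed power of $k$, then $C_M=k^{o(1)}$. Let $\bar\delta=\mathbf E\,\delta(\lambda)$, where $\lambda$ is the labelling produced by Algorithm 2.

**Theorem 1 (Bounding the Loss).** *For every graph sequence with $|N_n(v)|\le\Delta$, Algorithm 2 terminates at each time and produces blocks of at most $2k$ sites. For every $T$,*

$$
\bar\delta\le C_M\Delta^2\Big(\delta_k+\frac1T+\frac1M\Big). \tag{2}
$$

*In every model satisfying (1), Algorithm 1 with these partitions has*

$$
\mathcal L\le2\log(1/\varepsilon)\,\bar\delta+\frac{(\varepsilon\kappa)^{-8k}}N. \tag{3}
$$

Theorem 1 compares the rule with the best cut. We next compare it with other filters directly.

A *$k$-strategy* produces, at each time $n$, a partition with blocks of size at most $k$ and a forecast density for $Y_n$ that factorises over those blocks. It may use $Y_1,\dots,Y_{n-1}$, independent randomness, unlimited computation, and full knowledge of the model, including future graphs. This covers Algorithm 1 with partitions computed from past data or from the predicted particles.

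Let $\mathfrak M$ be the class of models on the given graphs that satisfy (1) with $\kappa=\varepsilon$, with arbitrary local spaces. Define

$$
\mathcal R_k=\sup_{\mathfrak M}\ \inf_{k\text{-strategies}}\mathcal L,\qquad
\mathcal R_k^\circ=\inf_{\text{schedules}}\ \sup_{\mathfrak M}\ \inf_{\text{forecasts}}\mathcal L .
$$

A *schedule* is a random sequence of partitions with blocks of size at most $k$, chosen from the whole graph sequence alone. The innermost infimum is over $k$-strategies that use that schedule. Clearly $\mathcal R_k\le\mathcal R_k^\circ$.

**Theorem 2 (Near-Optimality).** *Fix any graph sequence with $|N_n(v)|\le\Delta$ and any $T$. Suppose that either*

*(a) $\log(1/\varepsilon)\ge4k\Delta L^2$ and $\mathcal R=\mathcal R_k$; or*

*(b) $\log(1/\varepsilon)\ge12\Delta L^2$ and $\mathcal R=\mathcal R_k^\circ$.*

*Then*

$$
\frac{\mathcal R}{\log(1/\varepsilon)}\le2\delta_k,\qquad
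\delta_{2k}\le\bar\delta\le C_M\Delta^2\Big(\frac{\mathcal R}{\log(1/\varepsilon)}+\frac1T+\frac1M\Big). \tag{4}
$$

*Consequently, in every model in $\mathfrak M$, Algorithms 1 and 2 achieve*

$$
\mathcal L\le2C_M\Delta^2\Big(\mathcal R+\log(1/\varepsilon)\Big(\frac1T+\frac1M\Big)\Big)+\frac{\varepsilon^{-16k}}N .
$$

The last result concerns the marginals. For a fixed observation sequence, let

$$
\mathrm{err}_n(v)=\sup_f\mathbf E|\pi_n(f)-\hat\pi_n(f)|,
$$

where $f$ ranges over measurable $[0,1]$-valued functions of the state at $v$.

**Theorem 3 (Bounding the Marginal Error).** *Assume (1), $N\ge3$, and $\Delta(\Delta+1)(1-\varepsilon^{2\Delta+2})\le\frac12$. For every observation sequence, Algorithms 1 and 2 satisfy*

$$
\frac1{T|V|}\sum_{n\le T}\sum_{v\in V}\mathrm{err}_n(v)\le2(\Delta+1)\,\bar\delta+10\Delta k\,(\varepsilon\kappa)^{-12k}\sqrt{\frac{\log N}N}.
$$

The condition on $\varepsilon$ follows from the assumption $1-\varepsilon^{2\Delta}<1/(18\Delta^2)$ made in [1].

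### 4.1 Proof Strategy

The upper and lower bounds are linked by a single quantity, the number $F$ of spreading steps made up to time $T$. No estimate from [1] is used.

#### 4.1.1 Steps to Prove the Upper Bounds

We first bound the loss of any labelling by its cut. Next we bound the total edge length in terms of $F$. Averaging raises an entropy, and only evictions can lower it. Evictions in turn require colour to have travelled far. The parameters make this feedback a contraction.

Finally we bound the cut by the total length. The levels are needed here, because their tolerances $\theta$ multiply while their costs only add.

#### 4.1.2 Steps to Prove the Lower Bound

Each spreading step supplies $2k$ paths, and a partition with blocks of size $k$ separates the ends of at least half of them. The paths overlap little. We build a model that hides one parity check along each path. A forecast that separates the ends of a path cannot predict its check.

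## 5 Discussion on Online Partitions and Space-Time Cuts

**Partitions must follow the graphs.** Let $G_n$ be a uniformly random perfect matching, redrawn every $t$ steps. Then $\delta_2\le2/t$. A sequence of partitions chosen independently of the graphs, cyclic or not, separates each matched pair with probability at least $1-(k-1)/(|V|-1)$. For large $|V|$ it therefore cuts almost every interaction. By (2), the cut density of Algorithm 2 is small when $t$ and $T$ are large and $M$ is of order $\min\{t,T\}$.

**The geometry need not be known.** Suppose the sites are agents in $\mathbb R^q$, with at most $D$ in any unit cube. Each moves at most unit distance per step, and edges join agents within unit distance. Label the agents by the cells of a randomly shifted grid of integer side $b$. Each edge of $H_T$ is cut with probability at most $2q/b$, and the width is at most $Db^q$. Hence $\delta_k=O(k^{-1/q})$. For fixed $\Delta,D,q,\varepsilon,\kappa$ and $T\ge k$, Theorem 1 gives loss at most $k^{-1/q+o(1)}$ with $e^{O(k)}$ particles. The algorithm sees the contacts and never the positions.

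**The rule is recursive.** Every edge has length at least $1/M$, so layers more than $M$ steps old can be discarded. Lemmas 2 and 3 below bound the number of spreading and averaging steps by $\Delta T|V|M^{O(1)}$. The total number of arithmetic operations is therefore linear in $T$ and polynomial in $|V|$ and $M$.

**Limitations.** The constant $C_M$ is very large for moderate $M$, and the particle count is exponential in the block size, as in [1, 2]. The bounds are averages over sites and times. The graphs must be observed and must not depend on the hidden state. Theorem 2 is a worst-case statement for small $\varepsilon$, so a particular model may be much easier than its graphs suggest.

## 6 Proof of the Loss Bound

Fix a labelling. A *tube* is the set of all vertices with a given label. Its sections $K_1,\dots,K_T\subseteq V$ may be empty. A vertex is *exposed* if it has a parent with a different label. There are at most $T|V|\delta(\lambda)$ exposed vertices.

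For a given tube, let $\nu_n$ be the marginal of $\mathsf P_n\hat\pi_{n-1}$ on $K_n$. Write $\eta_n=\eta_n^{K_n}$ and $g_n(x)=\prod_{v\in K_n}g_n^v(x^v,Y_n^v)$.

**Lemma 1 (Cuts Control the Loss).** *For a fixed labelling $\lambda$ of width at most $s$, Algorithm 1 satisfies*

$$
\mathcal L\le2\log(1/\varepsilon)\,\delta(\lambda)+\Gamma^2/N,\qquad \Gamma=(\varepsilon\kappa)^{-2s}.
$$

*Proof.* Fix the observations and let $c$ be the number of exposed vertices. Put $q_n^v=1$ at exposed vertices and $q_n^v=p_n^v$ elsewhere. In the model with transitions $q$, the tubes are independent. Its likelihood is thus a product $\prod_\alpha\mathcal Z_\alpha$ over tubes, and (1) gives

$$
\prod_n\zeta_n(Y_n)\le\varepsilon^{-c}\prod_\alpha\mathcal Z_\alpha. \tag{5}
$$

Fix a tube $\alpha$. Let $c_n$ count its exposed vertices at time $n$, and let $q_n=\prod_{v\in K_n}q_n^v$. Define

$$
\beta_T=g_T,\qquad \beta_n(x)=g_n(x)\int q_{n+1}(x,z)\,\beta_{n+1}(z)\,\psi(dz),
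$$

where $\psi$ is the product reference measure on $K_{n+1}$. Then $\beta_n$ depends only on $x^{K_n}$. Moreover $\nu_1(\beta_1)=\mathcal Z_\alpha$ and $\sup\beta_n\le\Gamma\inf\beta_n$.

Since $\prod_{v\in K_{n+1}}p_{n+1}^v\ge\varepsilon^{c_{n+1}}q_{n+1}$, we have

$$
\nu_{n+1}(\beta_{n+1})\ge\varepsilon^{c_{n+1}}\,\frac{\eta_n(\beta_n)}{\eta_n(g_n)}.
$$

Multiplying these inequalities yields

$$
\prod_{n\le T}\eta_n(g_n)\ge\varepsilon^{\sum_nc_n}\,\mathcal Z_\alpha\prod_{n\le T}U_n,\qquad U_n=\frac{\eta_n(\beta_n)}{\nu_n(\beta_n)}. \tag{6}
$$

Given the earlier particles, $U_n$ has mean one and variance at most $\Gamma/N$. Also $U_n\ge1/\Gamma$. From

$$
-\log U\le\frac1U-1=(1-U)+\frac{(1-U)^2}U
$$

we get $\mathbf E[-\log U_n]\le\Gamma^2/N$. Empty sections have $U_n=1$, and there are at most $T|V|$ nonempty sections in all.

The product over tubes of the left side of (6) is $\prod_n\hat\zeta_n(Y_n)$. Combine (5) and (6), take logarithms, and average. ∎

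We now analyse Algorithm 2. At any stage of its run up to time $T$, we use the following notation.

- $F$ is the number of spreading steps so far.
- $\Lambda$ is the total length of all edges.
- $Z_j$ is the sum of $z$ over the averaging steps at level $j$.
- $D_j$ is the sum of $\mu\,d(a,c)$ over the evictions at level $j$, where $\mu=w_j(a,c)$ and $d(a,c)$ are evaluated just before the eviction.

**Lemma 2.** *Every load is at most $L$, and $F\le2L\,T|V|\,\delta_k$.*

*Proof.* An edge receives load only when it lies on a path of length less than one. Its load is then less than $\log_2M$, and a step adds at most one.

Take a labelling that attains $\delta_k$. In a spreading step, at least $k$ of the $2k$ targets have a label different from that of $a$. The step therefore adds total load at least $1/2$ to the cut edges. There are $T|V|\delta_k$ such edges, each with load at most $L$. ∎

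**Lemma 3 (Total Length).** *At every stage,*

$$
D_j\le(L+1)\Lambda,\qquad r_jZ_j\le\frac{\Lambda+|V|}{2h},\qquad \Lambda+|V|\le2\Big(F+|V|+\frac{\Delta T|V|}M\Big).
$$

*Moreover, the repair loop terminates at each time.*

*Proof.* **Evictions.** Fix a stage and let $\ell^*$ be the edge lengths at that stage. At an earlier moment during time $n$, let $d^*$ be the truncated distance in $H_n$ computed with $\ell^*$. Lengths only increase, so $d\le d^*$. Consider

$$
\Psi=\sum_{a,c}w_j(a,c)\,d^*(a,c),
$$

which starts at zero and stays nonnegative.

Adding a layer raises $\Psi$ by at most the total $\ell^*$-length of the new vertical edges. An averaging step at level $j$ transfers total mass $z$ between two sites. It raises $\Psi$ by at most $z$ times the $\ell^*$-length of the routed path. An eviction at level $j$ lowers $\Psi$ by $\mu\,d^*(a,c)\ge\mu\,d(a,c)$. No other step changes $\Psi$. Hence

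$$
D_j\le\Lambda+\sum_e\mathrm{load}(e)\,\ell^*(e)\le(L+1)\Lambda.
$$

**Averaging.** Omit the index $j$ from $w_j$ and $m_j$, and define

$$
\mathcal H=\sum_{c:\,m(c)>0}\sum_aw(a,c)\log\frac{(2k+1)\,m(c)}{2k\,w(a,c)+m(c)}.
$$

Each logarithm lies in $[0,\log(2k+1)]$, so $0\le\mathcal H\le L|V|$. Allowing for the dependence of $m$ on $w$, the derivative of $\mathcal H$ in $w(a,c)$ is

$$
\log\frac{(2k+1)m(c)}{2kw(a,c)+m(c)}-\frac{2kw(a,c)}{2kw(a,c)+m(c)}+\sum_bw(b,c)\Big(\frac1{m(c)}-\frac1{2kw(b,c)+m(c)}\Big).
$$

This lies in $[-1,1+\log(2k+1)]$. An eviction of mass $\mu$ therefore lowers $\mathcal H$ by at most $(2+\log(2k+1))\mu\le L\mu$. The total evicted mass is at most $D_j/R_j$.

Now consider an averaging step for sites $a,b$. Conditions (S) and (E$_j$) hold at that moment. Every colour present at $a$ or $b$ is carried only by sites within distance $2R_j+r_j<1$ of $a$. By (S), these colours have total mass at most $2k$.

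The step leaves each $m(c)$ unchanged. For $t>0$, the function $-y\log(y+t)$ has second derivative at most $-1/(y+t)$. Summing over the colours present at $a$ or $b$, and using the Cauchy–Schwarz inequality, the step raises $\mathcal H$ by at least

$$
\sum_c\frac{(w(a,c)-w(b,c))^2}{4\big(w(a,c)+w(b,c)+m(c)/(2k)\big)}\ge\frac{(2z)^2}{12}\ge\frac{\theta z}3.
$$

It follows that $\theta Z_j/3\le L|V|+LD_j/R_j$. Since $r_j=16R_j/A$ and $A\theta=W$,

$$
r_jZ_j\le\frac{48L}W\big(R_j|V|+(L+1)\Lambda\big)\le\frac{\Lambda+|V|}{2h}.
$$

**Lengths.** We have $2^t-1\le t$ for $t\in[0,1]$. A spreading step thus raises $\Lambda$ by at most one, and an averaging step at level $j$ raises it by at most $zr_j$. There are at most $\Delta T|V|$ edges, so

$$
\Lambda\le\frac{\Delta T|V|}M+F+\sum_jr_jZ_j\le\frac{\Delta T|V|}M+F+\frac{\Lambda+|V|}2.
$$

Rearranging gives the third bound.

**Termination.** Lemma 2 bounds $F$, and hence every $Z_j$. Each averaging step has $z>\theta$, so there are finitely many. Between steps of these two kinds within a given time, distances are constant. Each eviction then removes a violating pair without creating another. ∎

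The next two lemmas bound the variation of $\Pi_h$ in space and in time. Put $J=A^2W^h$.

**Lemma 4 (Spatial Smoothness).** *Let $0\le j\le h$, and suppose (E$_i$) and (A$_i$) hold for all $1\le i\le j$. Then, for all sites $a,b$,*

$$
\|\Pi_j(a)-\Pi_j(b)\|\le J\max\{d(a,b),R_{j+1}\}.
$$

*Proof.* By (E$_i$), the row $S_i(a)$ is supported within distance $2R_i$ of $a$. It is obtained from $w_i(a,\cdot)$ by a Markov kernel that does not depend on $a$. So (A$_i$) gives $\|S_i(a)-S_i(b)\|\le\theta$ whenever $d(a,b)\le r_i$.

We first show, for $0\le i\le j$, that

$$
d(a,b)\le r_i\quad\Longrightarrow\quad\|\Pi_i(a)-\Pi_i(b)\|\le\theta^i. \tag{7}
$$

The case $i=0$ is trivial. For $i\ge1$, write $S_i(a)-S_i(b)=t(\mu_a-\mu_b)$ with $t\le\theta$. Here $\mu_a$ and $\mu_b$ are probability vectors supported in the supports of the two rows. Points of these two supports are within distance $r_i+4R_i\le r_{i-1}$ of each other. Since $\Pi_i=S_i\Pi_{i-1}$, (7) follows by induction.

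Let $s=\max\{d(a,b),R_{j+1}\}$. If $s>R_1$, then $Js\ge1$ and there is nothing to prove. Otherwise choose $0\le i\le j$ with $R_{i+2}<s\le R_{i+1}$.

The kernel $S_j\cdots S_{i+1}$ moves a site by at most $2\sum_{l>i}R_l\le4R_{i+1}$. It therefore sends $a$ and $b$ to sites at distance at most $9R_{i+1}\le r_i$. By (7),

$$
\|\Pi_j(a)-\Pi_j(b)\|\le\theta^i=W^iA^2R_{i+2}\le Js. \qquad∎
$$

**Lemma 5 (Temporal Variation).** *The sum over all repair steps of $\sum_a\|\Pi_h^{\rm after}(a)-\Pi_h^{\rm before}(a)\|$ is at most $AJ(\Lambda+|V|)$.*

*Proof.* Spreading steps do not change $\Pi_h$. Consider a step at level $j$ that changes $w$ to $w'$ and $S_j$ to $S_j'$, and put $\Pi=\Pi_{j-1}$. Left multiplication by a doubly stochastic matrix does not increase the sum of the row norms. It therefore suffices to bound the change in $S_j\Pi$.

Let $w^0=\min\{w,w'\}$ and $s=\sum_{a,c}(w-w^0)(a,c)$. Suppose that $\|\Pi(a)-\Pi(b)\|\le\omega$ whenever $a$ and $b$ share a colour in $w$, and also whenever they share one in $w'$. We claim that

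$$
\sum_a\|(S_j\Pi)(a)-(S_j'\Pi)(a)\|\le4s\omega. \tag{8}
$$

Let $Q_c$ be the average of the rows $\Pi(b)$ with weights $w(b,c)$, so that $(S_j\Pi)(a)=\sum_cw(a,c)Q_c$. Define $Q_c^0$ and $m^0(c)$ from $w^0$ in the same way, omitting terms of zero weight. Set

$$
O(a)=\sum_cw^0(a,c)Q_c^0+\Big(1-\sum_cw^0(a,c)\Big)\Pi(a).
$$

Then

$$
(S_j\Pi)(a)-O(a)=\sum_cw^0(a,c)(Q_c-Q_c^0)+\sum_c(w-w^0)(a,c)\,(Q_c-\Pi(a)),
$$

$$
m^0(c)(Q_c-Q_c^0)=\sum_b(w-w^0)(b,c)\,(\Pi(b)-Q_c).
$$

We have $\|\Pi(b)-Q_c\|\le\omega$ whenever $w(b,c)>0$. The two identities thus give $\sum_a\|(S_j\Pi)(a)-O(a)\|\le2s\omega$. The same argument applies to $w'$, which proves (8).

By the order of repairs, Lemma 4 applies to $\Pi_{j-1}$ with the distances just before the step.

For an averaging step, $s=z$. Every site is within $R_j$ of its colours before the step, and within $R_j+r_j\le2R_j$ after it. We may take $\omega=4JR_j$, and (8) gives $16JR_jz=AJr_jz$.

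For an eviction of the pair $(a,c)$, we have $s=\mu$. This pair maximises $d(a,c)$, and $d(a,c)>R_j$. We may take $\omega=2J\,d(a,c)$, and (8) gives $8J\mu\,d(a,c)$.

By Lemma 3 and the inequality $A\ge16h(L+1)$, the total is at most

$$
AJ\sum_jr_jZ_j+8J\sum_jD_j\le\tfrac12AJ(\Lambda+|V|)+8h(L+1)J\Lambda\le AJ(\Lambda+|V|). \qquad∎
$$

**Proposition 1.** *The labelling of Algorithm 2 has width at most $2k$, and*

$$
\bar\delta\le8\Delta AJ\Big(\frac F{T|V|}+\frac1T+\frac\Delta M\Big). \tag{9}
$$

*Proof.* Let $\sigma_n(a)$ be the row $\Pi_h(a)$ after the repairs at time $n$. It is supported within distance $2\sum_jR_j<1$ of $a$. By (S), at most $2k$ sites can receive any given label.

Next consider probability vectors $\sigma,\sigma'$ with $\|\sigma-\sigma'\|=t$. Both select the label $b$ if

$$
\frac{\tau_b}{\min\{\sigma_b,\sigma_b'\}}<\frac{\tau_{b'}}{\max\{\sigma_{b'},\sigma_{b'}'\}}\quad\text{for all }b'\ne b.
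$$

This event has probability at least $\min\{\sigma_b,\sigma_b'\}/(1+t)$. The selected labels therefore agree with probability at least $(1-t)/(1+t)\ge1-2t$.

Take an edge $e=\{(n-1,u),(n,v)\}$, and let $e_u=\{(n-1,u),(n,u)\}$. At time $n$ we have $d(u,v)\le\ell(e)+\ell(e_u)$. Also $R_{h+1}\le1/M\le\ell(e)$. By Lemma 4,

$$
\mathbf P[e\text{ is cut}]\le2\|\sigma_{n-1}(u)-\sigma_n(u)\|+2J\big(\ell(e)+\ell(e_u)\big).
$$

This remains true with the final lengths. Each pair $(n,u)$ occurs for at most $\Delta$ edges, and adding a layer does not itself change $\Pi_h$. By Lemma 5, the expected number of cut edges is at most

$$
2\Delta AJ(\Lambda+|V|)+2J(1+\Delta)\Lambda\le4\Delta AJ(\Lambda+|V|).
$$

Lemma 3 now gives (9). ∎

### 6.1 Proof of Theorem 1

Lemma 3 gives termination, and Proposition 1 gives the width. Since $C_M=4608L^2AJ$, inserting Lemma 2 into (9) gives (2). The labelling is independent of the states and observations. Conditioning on it and applying Lemma 1 with $s=2k$ gives (3). ∎

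## 7 Proof of Near-Optimality

Call a simple path *admissible at time $n$* if it lies in $H_n$, has at most $M$ vertices, and joins two distinct vertices of layer $n$. It is *separated* if its ends lie in different blocks of $\mathcal K_n$. Put

$$
B=\lfloor\log(1/\varepsilon)/L\rfloor.
$$

**Lemma 6 (Parity Models).** *Let $\mathcal P$ be a multiset of admissible paths in $H_T$, with at most $B$ through any vertex. There is a model in $\mathfrak M$ in which every $k$-strategy satisfies*

$$
T|V|\,\mathcal L\ge\tfrac13\,\mathbf E\,\#\{\text{separated paths in }\mathcal P\}.
$$

*Proof.* Let every local state and observation space be $\{0,1\}^B$, with uniform reference measure. At each vertex, assign distinct coordinates to the paths through it. Put $\xi=1/(20M)$. For a path $\gamma$ through $(n,v)$, define its coordinate as follows.

- If the vertex has no neighbour on $\gamma$ in layer $n-1$, its state bit is a fresh fair bit. Otherwise it is the sum modulo two of the state bits of those neighbours, flipped with probability $\xi$.
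- If the vertex has no neighbour on $\gamma$ in layer $n+1$, its observation bit is its state bit, flipped with probability $\xi$. We call this bit a *report*.

All other bits are fresh fair bits, and all flips are independent. The model respects the graphs. Its densities lie between $(10M)^{-B}$ and $2^B$. Since $\log(10M)\le L$, it belongs to $\mathfrak M$. The bits of different paths are independent.

Consider a path admissible at time $n$. Along it, local maxima and minima of the time coordinate alternate, and both ends are maxima. The minima carry independent fair bits $b_1,\dots,b_m$. Apart from flips, the reports at the maxima are

$$
b_1,\quad b_1+b_2,\quad\dots,\quad b_{m-1}+b_m,\quad b_m.
$$

The vector of reports is therefore uniform given its total parity. That parity is a sum of at most $2M$ flips, so it is odd with probability at most $1/10$.

Condition on any value of the observations before time $n$. The path has $t\ge2$ reports at time $n$, including those at its ends. Every proper subset of them is uniform. Their joint entropy is at most $(t-1)\log2+h_2(1/10)$, where $h_2$ is the binary entropy.

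If the path is separated, each block contains only a proper subset of these reports. The sum of their blockwise entropies then exceeds their joint entropy by at least $\log2-h_2(1/10)>1/3$.

Now condition also on the strategy's randomness. Since $\hat\zeta_n$ factorises over $\mathcal K_n$,

$$
\mathrm{KL}(\zeta_n\,\|\,\hat\zeta_n)\ge\sum_{K\in\mathcal K_n}\mathrm{Ent}(Y_n^K)-\mathrm{Ent}(Y_n),
$$

where $\mathrm{Ent}$ is Shannon entropy under the conditional law. By independence, the right side is a sum of nonnegative contributions from the paths. Each separated path ending at time $n$ contributes at least $1/3$. Sum over $n$ and take expectations. ∎

### 7.1 Proof of Theorem 2

Apply Lemma 1 to a labelling that attains $\delta_k$ and let $N\to\infty$. This gives $\mathcal R_k\le\mathcal R_k^\circ\le2\log(1/\varepsilon)\delta_k$. The inequality $\delta_{2k}\le\bar\delta$ follows from the width bound.

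Each of the $F$ spreading steps supplies $2k$ paths, determined by the graphs. They are admissible, because they have length less than one and every edge has length at least $1/M$. By Lemma 2, at most $2kL$ of them use any edge. Every vertex has degree at most $2\Delta$, so at most $4k\Delta L$ pass through it. Any partition with blocks of size at most $k$ separates at least $k$ of the paths of each step made at that time.

*Case (a).* Take every path with multiplicity $m=\lfloor B/(4k\Delta L)\rfloor\ge B/(8k\Delta L)$. Lemma 6 gives one model in which every $k$-strategy has

$$
T|V|\,\mathcal L\ge\frac{Fkm}3\ge\frac{FB}{24\Delta L}.
$$

*Case (b).* Fix a schedule. From each spreading step draw $m=\lfloor B/(12\Delta L)\rfloor\ge B/(24\Delta L)$ paths, uniformly and independently. Keep a drawn path if each of its vertices lies on fewer than $B$ other drawn paths. At most $B$ kept paths then pass through any vertex.

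The number of other drawn paths through a given vertex is a sum of independent indicators, with mean at most $2\Delta Lm\le B/6$. By the Chernoff bound, it reaches $B$ with probability at most $(e/6)^B\le2^{-B}$. Given the schedule and its own choice, a drawn path is therefore kept with probability at least $1-M2^{-B}\ge1/2$.

Each drawn path is separated with probability at least $1/2$. So, for some outcome of the draws, the number of kept separated paths has mean at least $Fm/4$ over the schedule. Lemma 6 gives a model in which every strategy using this schedule has

$$
T|V|\,\mathcal L\ge\frac{Fm}{12}\ge\frac{FB}{288\Delta L}.
$$

In both cases $B\ge\log(1/\varepsilon)/(2L)$, and hence

$$
\frac F{T|V|}\le576\,\Delta L^2\,\frac{\mathcal R}{\log(1/\varepsilon)}.
$$

Inserting this into (9) completes (4). The final assertion follows from (3). ∎

## 8 Proof of the Marginal Error Bound

We use the following form of the Dobrushin comparison theorem [19, Theorem 8.20].

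**Lemma 7.** *Let $\mu,\mu'$ be probability measures on a finite product of Polish spaces, with single-coordinate conditional laws $\mu_i(\cdot|x)$ and $\mu_i'(\cdot|x)$. Suppose that*

- *$\|\mu_i(\cdot|x)-\mu_i(\cdot|\tilde x)\|\le C_{ij}$ whenever $x$ and $\tilde x$ differ only at $j$;*
- *every row sum of $C$ is less than one;*
- *$\|\mu_i(\cdot|x)-\mu_i'(\cdot|x)\|\le b_i$ for all $x$.*

*Then the $i$th marginals of $\mu$ and $\mu'$ differ by at most $\sum_j(I-C)^{-1}_{ij}b_j$.*

### 8.1 Proof of Theorem 3

Fix the observations and the labelling. Put $s=2k$ and $\Gamma=(\varepsilon\kappa)^{-2s}$, and use the tube notation of Section 6.

For a configuration $\chi$ on $V\setminus K_{t-1}$, let $Q_t^\chi$ be the transition kernel from $K_{t-1}$ to $K_t$ with outside states fixed at $\chi$. Let $Q_t$ be its average over $\chi$ under $\hat\pi_{t-1}$. Because $\hat\pi_{t-1}$ is a product over blocks,

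$$
\nu_t=(\mathsf C_{t-1}\eta_{t-1})Q_t\qquad(t\ge2).
$$

Define $\bar\pi_1=\mathsf C_1\nu_1$ and $\bar\pi_t=\mathsf C_t(\bar\pi_{t-1}Q_t)$. We compare both $\pi_n$ and $\hat\pi_n$ with $\bar\pi_n$.

**Bias.** The unnormalised recursion is linear in each kernel. Hence $\bar\pi_n$ is a mixture of tube filters with fixed outside states.

Each such filter is a marginal of the smoothing law of a modified model on $H_n$. To obtain that model, fix the outside inputs of the vertices in the tube. Then replace by $1$ the transition density of each outside vertex that has a parent in the tube. Only the densities of exposed vertices change.

Let $\Sigma$ consist of all exposed vertices and their parents, so that $|\Sigma|\le(\Delta+1)T|V|\delta(\lambda)$. The single-vertex conditional laws of the true and modified smoothing distributions agree outside $\Sigma$.

A vertex appears in at most $\Delta+1$ transition factors. Its conditional law therefore dominates $\varepsilon^{2\Delta+2}$ times the fixed probability measure proportional to its observation likelihood. We may take $C_{ij}=1-\varepsilon^{2\Delta+2}$ when distinct vertices $i,j$ share a transition factor in $H_T$, and $C_{ij}=0$ otherwise.

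Each vertex has at most $\Delta(\Delta+1)$ such partners. Thus $C$ is symmetric with row sums at most $1/2$, and $(I-C)^{-1}$ has column sums at most $2$. Restricting $C$ to $H_n$ only decreases the entries of this inverse.

By Lemma 7, the marginals of $\pi_n$ and $\bar\pi_n$ at $v\in K_n$ differ by at most $\sum_{j\in\Sigma}(I-C)^{-1}_{(n,v),j}$. The sum of these bounds over all $(n,v)$ is at most $2|\Sigma|$. After averaging over the labelling, this gives the first term of the theorem.

**Sampling error.** Let

$$
e_t=\|(\mathsf C_t\eta_t-\mathsf C_t\nu_t)Q_{t+1}\|.
$$

Consider how a difference between two laws at time $t+1$ propagates to the filter at time $n$. The laws are first reweighted by the likelihood of the observations at times $t+1,\dots,n$. Its supremum is at most $\Gamma$ times its infimum, so total variation grows by a factor of at most $\Gamma$.

The laws then pass through the transition kernels conditioned on those observations. Each $Q_t$ has density in $[\varepsilon^s,\varepsilon^{-s}]$, so each conditioned kernel dominates $\varepsilon^{2s}$ times a fixed probability measure. Telescoping gives, for every realisation of the particles,

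$$
\|\mathsf C_n\nu_n-\bar\pi_n\|\le\Gamma\sum_{t<n}(1-\varepsilon^{2s})^{n-t-1}e_t. \tag{10}
$$

The kernel $Q_{t+1}$ depends on the particles at time $t$. However, it reads at most $m=\Delta s$ outside sites, and each takes its value from one particle. It is therefore a mixture of kernels $Q_{t+1}^\chi$ specified by at most $N^m$ lists of particle indices.

Fix one list, and condition on the earlier particles and on the listed ones. Identify measures with their densities and put

$$
\Xi_i=\kappa^{-s}g_t(x_t(i))\big(Q_{t+1}^\chi(x_t(i),\cdot)-(\mathsf C_t\nu_t)Q_{t+1}^\chi\big)\in L^2(\psi).
$$

Then $\|\Xi_i\|_2\le\Gamma$, and

$$
\|(\mathsf C_t\eta_t-\mathsf C_t\nu_t)Q_{t+1}^\chi\|\le\frac1N\Big\|\sum_i\Xi_i\Big\|_2.
$$

The listed indices contribute at most $m\Gamma$ to the norm of the sum. The other $\Xi_i$ are independent and centred, so the norm of their sum has mean at most $\Gamma\sqrt N$. By the bounded differences inequality, that norm is sub-Gaussian about its mean with variance proxy $N\Gamma^2$. Taking the maximum over all lists gives

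$$
\mathbf Ee_t\le\frac\Gamma N\big(m+\sqrt N+\sqrt{2Nm\log N}\big)\le4m\Gamma\sqrt{\frac{\log N}N}.
$$

For a fixed $f$ with values in $[0,1]$, the same centring gives $\mathbf E|(\mathsf C_n\eta_n)(f)-(\mathsf C_n\nu_n)(f)|\le\Gamma/\sqrt N$. Combining these estimates with (10) and $\varepsilon^{-2s}\le\Gamma$ yields

$$
\mathbf E|\hat\pi_n(f)-\bar\pi_n(f)|\le5\Delta s\,\Gamma^3\sqrt{\frac{\log N}N}.
$$

With $s=2k$, this is the second term of the theorem. ∎
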